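# Multi-Hop Socialbot Attacks on Hidden Networks: A Sharp Approximation Threshold and Almost-Polynomial Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**—A socialbot that cannot befriend strangers must approach its targets through chains of mutual friends, which it discovers only as it goes. Curvature-based guarantees for the Min-Friending problem say nothing about this situation. We study it on networks with independent hidden edges, where each user has a fixed probability of accepting once a mutual friend exists. Let $q_1=1$ and $q_{h+1}=1-e^{-q_h}$, so that $1/q_L\sim L/2$. For fixed $L$ and polynomially bounded benefits, we give a polynomial-time attack with expected benefit at least $Q-1$. Its expected cost is at most $(1+\varepsilon)(1+\ln Q)/q_L$ times that of any adaptive attack that obtains expected benefit $Q$ with chains of at most $L$ users. The coefficient $1/q_L$ is optimal for every $L$ unless $NP\subseteq BPP$. For unbounded depth, we show that hidden topology makes even a single target in an undirected network very hard. Unless 3SAT has randomized subexponential algorithms, no quasi-polynomial algorithm has ratio $n^{o(1/\log\log n)}$. This holds for every acceptance rule under which strangers succeed with probability at most $1/n$ and a mutual friend gives a constant chance of success.

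**Index Terms**—Socialbot Attacks; Adaptive Algorithms; Stochastic Submodular Cover; Hardness of Approximation; Branching Processes.

## 1 Introduction

Socialbots collect private content from Online Social Networks (OSNs) by befriending users, and they succeed more often when they already share friends with the recipient [2]. Li, Smith, Pan, Dinh and Thai [1] proposed to measure the resulting vulnerability by the number of friend requests needed to obtain a given benefit $Q$. They called this problem *Min-Friending* and singled out two difficulties: the topology is hidden, and a user's response depends on the friendships already made. For their greedy algorithm they state a ratio $\delta\ln Q$ with benefit $Q-1$. The curvature parameter $\delta$ is the largest factor by which an acceptance probability can change.

The attack that motivates their model has several hops. The bot befriends an accessible user, then a friend of that user, and so works its way toward the target. The factor $\delta$ bypasses this process, since it pays for sending every request as a stranger. If users or the platform block requests from strangers, then $\delta$ is infinite and the bound is empty. This is the case in which a defender most needs a measure of vulnerability.

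We therefore ask how well Min-Friending can be approximated when the bot has to go through intermediaries. The answer is governed by the *depth* $L$ of the attack, which is the length of its longest chain of introductions. Define

$$q_1=1,\qquad q_{h+1}=1-e^{-q_h}.\tag{1}$$

Thus $q_L$ is the probability that a critical Poisson branching process reaches its $L$-th generation. The values of $1/q_L$ for $L=1,\dots,6$ are approximately $1,\ 1.58,\ 2.13,\ 2.67,\ 3.20,\ 3.73$.

Our contributions are as follows.

- We design an algorithm, NeST, for independent edges, fixed acceptance probabilities and any monotone submodular benefit. It obtains benefit $Q-1$ with ratio $(1+\varepsilon)(1+\ln Q)/q_L$ against all adaptive attacks of depth $L$. The network is arbitrary. The time is polynomial for fixed $L$ and polynomially bounded costs and benefits (Theorem 2).
- We prove that ratio $(1-\varepsilon)\ln Q/q_L$ is impossible in polynomial time, for every fixed $L$, unless $NP\subseteq BPP$ (Theorem 1).
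- If requests may be repeated, we obtain ratio $O(L(1+\ln Q))$ against depth-$L$ attacks for the logarithmic acceptance rule of [1] with a fixed slope. The ratio does not depend on how rarely strangers are accepted (Corollary 1).
- We show that the dependence on depth does not level off. Suppose that strangers are accepted with probability at most $1/n$, and that there is one target in an undirected network. Under the complexity assumptions of Corollary 2, no quasi-polynomial algorithm has ratio $L^{1-\varepsilon}$ or $n^{o(1/\log\log n)}$.

The last result holds even when a mutual friend guarantees acceptance. With known topology, that problem is a shortest path computation.

**Related Work.** Adaptive and stochastic submodular cover [3], [4] assume that every item is available from the start, which is the case $L=1$. Active friending [5], [6] selects invitations in a known network. Local exploration of an unknown network is studied in [7]. Stochastic graph exploration [8] and Pandora's box with order constraints [9] have positive results mainly for trees, where different routes cannot meet. Adaptive seeding [10], [11] has two stages and a fixed budget. The map $\alpha\mapsto1-e^{-\alpha}$ in (1) is the familiar guarantee of a greedy algorithm with an approximate inner step, and is used for adaptive seeding in [11].

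Without randomness, the problem is a submodular form of directed Steiner tree. Recursive greedy algorithms [12], [13], [14] give polylogarithmic ratios for it in quasi-polynomial time, and NeST is a stochastic relative of them. Our invariant, a fraction of the benefit minus the full cost, has the form used in [15]. Our lower bound for fixed depth uses the tree construction of Halperin and Krauthgamer [16], whose link with branching processes goes back to [17]. These works give bounds up to constant factors. To our knowledge, the exact coefficient for each depth has not been determined before.

Two recent preprints [18], [19] prove superpolylogarithmic hardness for directed Steiner tree in *polynomial* time. In particular, [18] excludes deterministic effectively subpolynomial ratios unless $FPT=W[1]$. Such bounds cannot extend to quasi-polynomial time, because of the algorithms above. Theorem 3 does extend to it, and so separates hidden from known topology. Its proof is a self-improvement argument in the spirit of [20], applied to a cost-per-success ratio of the kind used in index policies [21].

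**Organization.** Section 2 defines the problem and proves the lower bound for fixed depth. Section 3 describes NeST and Section 4 analyzes it. Section 5 treats unbounded depth, and Section 6 concludes.

## 2 Problem Models and Preliminaries

### 2.1 Friending Through Mutual Friends

The bot initially has access to a set $R$ of *entry users*, such as those who accept strangers. Any other user becomes *eligible* once it appears in the friend list of one of the bot's friends. The bot may send one request to each eligible user. An acceptance reveals that user's friend list.

With each request to a non-entry user, the bot names a *sponsor*, which is a current friend whose list contains that user. A policy has *depth* at most $L$ if every chain of sponsors contains at most $L$ users, counting both ends.

### 2.2 Network Models

As in [1], the network is a directed graph $G=(V,E)$ with $n$ users, and each edge $e$ is present independently with a known probability $p_e$. A request to $u$ costs $c_u\ge1$. We write $c=\sum_uc_u$. All our lower bounds have unit costs.

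**Acceptance Model.** An eligible user $u$ accepts independently with probability $a_u$. The *outcome* of $u$ consists of its response and, after an acceptance, the states of its outgoing edges. Outcomes of different users are independent. Let $N(u)$ be the revealed list, which is empty after a rejection.

In Sections 4.3 and 5 we also consider more general rules. In a *$(p,\rho_0)$-rule*, any user may be asked, and the acceptance probability is a function of the user and its current mutual friends with the bot. It equals $\rho_0$ if there are none, and is at least $p$ otherwise. Entry users count as having a mutual friend. An example is the rule fitted in [1], namely $\min\{1,\rho_0+\rho_1\ln(1+m)\}$ for $m$ mutual friends.

**Benefit Model.** The benefit of a set of requested users depends only on their outcomes. For each realization it is a monotone submodular function of the set. It vanishes on the empty set, is at most $W$, and can be evaluated efficiently. The benefit in [1] has this form: a user $v$ contributes $B_f(v)$ as a friend, or otherwise $B_{fof}(v)\le B_f(v)$ as a friend of a friend, and each revealed edge contributes $B_i(e)$.

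### 2.3 Problem Definition

Policies are adaptive and may be randomized. The *benefit* and *cost* of a policy always mean their expectations.

**Definition 1.** *For $Q\ge1$, let $OPT_L$ be the least cost of a policy of depth at most $L$ with benefit at least $Q$. An algorithm has* ratio $\varrho$ at depth $L$ *if, whenever $OPT_L<\infty$, it outputs with probability at least $2/3$ a policy with benefit at least $Q-1$ and cost at most $\varrho\cdot OPT_L$. Its running time includes the time needed to execute the policy.*

The output policy may have any depth. The slack of one unit is the same as in [1], and $OPT_n$ is the unrestricted optimum.

For $0<x\le1$, the quantity $\frac1{1-e^{-x}}-\frac1x$ lies between $\frac12$ and $\frac12+\frac x{12}$. Summing along (1) gives

$$\frac{h+1}2\le\frac1{q_h}\le\min\Big\{h,\ \frac{h+1}2+\frac{\ln h}6\Big\}.\tag{2}$$

### 2.4 Inapproximability at Fixed Depth

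We use two known polynomial-time reductions from a 3SAT formula $\psi$.

- **Coverage** ([22]; in this form, [23, Prop. 3.2] with $M=\ln(1/\eta)$). For each fixed $0<\eta<1/e$, one obtains a set system $(U,\mathcal S)$ and an integer $k$. If $\psi$ is satisfiable, $k$ sets cover $U$. Otherwise, for every $j$, any $j$ sets cover at most a fraction $1-e^{-j/k}+\eta$ of $U$.
- **Set cover** ([24], [25]). For each fixed $\gamma>0$, one obtains $(U_0,\mathcal S_0)$ and $k_0$. Let $n_0=|U_0|$. If $\psi$ is satisfiable, $k_0$ sets cover $U_0$. Otherwise every cover has more than $(1-\gamma)k_0\ln n_0$ sets.

Define constants $r_1=b_1=1$ and, for $h\ge2$,

$$r_h=r_{h-1}e^{q_{h-1}},\qquad b_h=r_{h-1}\big(e^{q_{h-1}}-1-q_{h-1}\big)>0 .$$

Then $b_h=r_hq_h-r_{h-1}q_{h-1}$, so $b_1+\dots+b_h=r_hq_h$. Moreover,

$$b_h+r_{h-1}z\ge r_h(1-e^{-z})\qquad\text{for all }z,\tag{3}$$

because the left side is the tangent to the concave right side at $z=q_{h-1}$.

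Given a coverage instance, let $\mathcal T_H$ be the tree with $H$ levels in which every internal node has one child for each $S\in\mathcal S$. Leaves have height $1$, and a node $v$ of height $h$ has weight $w(v)=b_hk^{h-1}$. A *subtree* is a possibly empty set of nodes that is closed under taking parents.

A *test* assigns an element of $U$ to each internal node. A leaf *passes* the test if, at every node above it, the set chosen by its path contains the assigned element. Let $y(T)$ be the probability that a subtree $T$ contains a leaf of $\mathcal T_H$ passing a uniformly random test. Put $w^*=r_Hq_Hk^{H-1}$.

**Lemma 1.** *Fix $H\ge1$ and $0<\gamma<1$, and take $\eta$ small enough. If $\psi$ is satisfiable, some subtree of weight $w^*$ contains a passing leaf for every test. Otherwise every subtree $T$ satisfies $w(T)\ge(1-\gamma)\,w^*\,y(T)/q_H$.*

*Proof.* In the first case, start at the root and always keep the $k$ children that form a cover. The weight is $k^{H-1}\sum_hb_h=w^*$.

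In the second case, let $\eta\le\gamma\min_{h\le H}b_h/r_h$. We prove by induction that a subtree of $\mathcal T_h$ satisfies $w(T)\ge(1-\gamma)r_hk^{h-1}y(T)$. This is clear if $h=1$ or $T$ is empty.

Otherwise, let $T_S$ be the part of $T$ at and below child $S$, and put $z=\sum_Sy(T_S)/k$. Let $\mathcal C$ be the collection of sets $S$ for which $T_S$ passes its part of the test. It is independent of the element assigned to the root, and $\mathbb E|\mathcal C|=kz$. So $y(T)$ is the expected fraction of $U$ covered by $\mathcal C$, and Jensen's inequality gives $y(T)\le1-e^{-z}+\eta$. By induction and (3),

$$\frac{w(T)}{k^{h-1}}\ge b_h+(1-\gamma)r_{h-1}z\ge\gamma b_h+(1-\gamma)r_h\big(y(T)-\eta\big)\ge(1-\gamma)r_hy(T).\quad\square$$

Tests can be sampled. Suppose a tree or forest has $m$ nodes, and draw $Z=\lceil2m/\xi^2\rceil$ independent tests. Let $\hat y(T)$ be the fraction of them that $T$ passes. By Hoeffding's inequality and a union bound over at most $2^m$ sets, with probability at least $0.9$,

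$$\hat y(T)\le y(T)+\xi\qquad\text{for all }T.\tag{4}$$

**Theorem 1.** *Fix $L\ge1$ and $\varepsilon>0$. Unless $NP\subseteq BPP$, no polynomial-time algorithm has ratio $(1-\varepsilon)\ln Q/q_L$ at depth $L$. This holds even with unit costs, certain edges, and polynomially bounded friend and friend-of-friend benefits.*

*Proof.* Let $\gamma$ be small in terms of $\varepsilon$ and $L$, and apply both reductions to $\psi$. We may assume that $n_0$ exceeds any given constant, since otherwise the set cover instance can be solved directly.

*The forest.* Take one copy of $\mathcal T_L$ for each $S\in\mathcal S_0$. A test now consists of an element of $U_0$ and a test for every copy. A leaf of copy $S$ passes if $S$ contains the element and the leaf passes the test of its copy. Sample $Z$ tests with $\xi=\gamma/(2n_0)$. If $\psi$ is satisfiable, a subforest of weight $k_0w^*$ passes all of them.

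Suppose that $\psi$ is unsatisfiable and that (4) holds. Consider a subforest $T=(T_S)_S$ with $\sum_Sy(T_S)\le(1-\gamma)^2k_0\ln n_0$. By Markov's inequality, with probability at least $\gamma$ at most $(1-\gamma)k_0\ln n_0$ of the $T_S$ pass their own tests. The corresponding sets then miss an element of $U_0$. Hence $y(T)\le1-\gamma/n_0$ and $\hat y(T)\le1-\xi$. Together with Lemma 1, this shows

$$\hat y(T)>1-\xi\quad\Longrightarrow\quad w(T)\ge(1-\gamma)^3k_0w^*\ln n_0/q_L.\tag{5}$$

*The network.* Put $\Lambda=1/(\gamma\min_vw(v))$, and choose integers $\lambda_v\in[\Lambda w(v),(1+\gamma)\Lambda w(v)]$. Replace each node $v$ by $M$ clones, each accepting with probability $1/\lambda_v$. Every clone points to all clones of the children of its node. The clones of the roots are the entry users.

Add one user for each sampled test. It never accepts, and the clones of the leaves that pass the test point to it. Set $Q=\lceil6n_0/\gamma^2\rceil$ and give each test user $B_f=B_{fof}=(Q+1)/Z$. All other benefits are zero.

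*Satisfiable case.* Go through the good subforest from the top, asking clones of each node until one accepts. For a polynomially large $M$, the probability of running out of clones is at most $1/(Q+1)$. Thus $OPT_L\le C:=(1+\gamma)\Lambda k_0w^*$.

*Unsatisfiable case.* For any policy, the nodes with an accepting clone form a random subforest $T$. The expected number of requests to clones of $v$ is $\lambda_v$ times the expected number of acceptances among them. So the cost is at least $\Lambda\,\mathbb E\,w(T)$.

If the benefit is at least $Q-2$, then $\mathbb E[1-\hat y(T)]\le3/(Q+1)<\gamma\xi$. Therefore (5) applies with probability at least $1-\gamma$. Since $\ln n_0\ge(1-\gamma)\ln Q$, the cost is at least

$$\frac{(1-\gamma)^5}{1+\gamma}\cdot\frac{\ln Q}{q_L}\cdot C.$$

Now run the supposed algorithm, with a time limit, and estimate the benefit and cost of its policy by simulation. For small $\gamma$ this distinguishes the two cases with bounded error. $\square$

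## 3 Nested Search with Thresholds

### 3.1 Algorithm Description

NeST attaches a *price* $\theta$ to each unit of cost. The *profit* of a routine is its expected gain in benefit minus $\theta$ times its expected cost. The algorithm judges a user by the profit of a whole sub-attack starting there, which it estimates by simulation. Inside that sub-attack it starts with a higher price and lowers it gradually.

The parameters are an integer $K$, an accuracy $0<\zeta<1$, and

$$\alpha_1=1,\qquad\alpha_{h+1}=1-(1+\alpha_h/K)^{-K}.$$

Note that $\alpha_{h+1}\le\alpha_h\le q_h$. Write $\omega$ for the current *state*, meaning the outcomes observed so far. Let $P_h(u,\theta\mid\omega)$ be the profit of $\mathrm{Branch}_h(u,\theta)$ when started in state $\omega$. The expectation includes the routine's own sampling.

**Algorithm 1: the two routines of NeST**

```
Branch_h(u, θ)
1  Send a request to u, unless u has been asked before
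2  if h ≥ 2 then
3      for i = K, K−1, ..., 1 do
4          Sweep_{h−1}( N(u), θ·(1 + α_{h−1}/K)^i )

Sweep_h(A, θ)
1  repeat at most ⌈4W²/ζ²⌉ times
2      For each v in A, estimate P_h(v, θ | ω) by simulation
3      if some v has an estimate above 2ζ then
4          Execute Branch_h(v, θ) for one such v
5      else stop
```

At the top level, NeST runs $\mathrm{Sweep}_L(R,\theta_j)$ for $j=1,2,\dots$, where $\theta_j=W(1+\eta)^{-j}$ and $\eta=\varepsilon/5$. The stopping point is computed in advance by simulation, as described in the proof of Theorem 2.

### 3.2 Estimating Profits

We may assume $L\le n$ and $W\ge1$. Passing from level $h+1$ to level $h$ multiplies the price by at most $e^{\alpha_h}$. By (2), all prices in a run are therefore at most $WL^2$. The statements below concern prices that can occur in a run. The realized profit of any routine lies in $[-\bar W,\bar W]$, where $\bar W=W+WL^2c$.

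Let $I=\lceil4W^2/\zeta^2\rceil$ and $\kappa=\zeta/(4In\bar W)$. Each estimate averages $O(\bar W^2\zeta^{-2}\log(1/\kappa))$ independent simulations, with fresh outcomes for the users not yet asked. Its error exceeds $\zeta$ with probability at most $\kappa$.

We will choose $K$ and $1/\zeta$ polynomial in $cW/\varepsilon$. Each level then makes polynomially many calls to the next, so the total time is $(cW/\varepsilon)^{O(L)}$.

## 4 Theoretical Performance Analysis

### 4.1 Splitting an Adaptive Attack

We compare NeST with procedures that may revisit users it has already asked.

**Definition 2.** *An* $h$-forest with roots in $A$ *is a randomized adaptive procedure that inspects distinct users one at a time. Before seeing the outcome of a user $u$, it either declares $u\in A$ a root or names a previously inspected parent $v$ with $u\in N(v)$. Chains of parents contain at most $h$ users. An* $h$-tree at $u$ *is an $h$-forest that begins with $u$ and has no other root.*

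In state $\omega$, inspecting a user who has already been asked returns the recorded outcome, but is still charged. Let $\ell(\pi\mid\omega)$ be the expected total charge of a forest $\pi$, and let $\Delta(\pi\mid\omega)$ be its expected gain in benefit. A policy of depth at most $L$ is an $L$-forest with roots in $R$.

Suppose another policy takes $\omega$ to a random state $\omega'$, with expected gain $g$. Running $\pi$ afterwards, on the same realization, inspects the same users as running it first. By monotonicity,

$$\mathbb E\,\ell(\pi\mid\omega')=\ell(\pi\mid\omega),\qquad g+\mathbb E\,\Delta(\pi\mid\omega')\ge\Delta(\pi\mid\omega).\tag{6}$$

**Lemma 2.** *Suppose $\Delta(\tau\mid\omega)\le\mu\,\ell(\tau\mid\omega)$ for every $h$-tree $\tau$ at a user of $A$. Then the same inequality holds for every $h$-forest with roots in $A$.*

*Proof.* Let $T_v$ be the set of users that the forest $\pi$ places in the tree with root $v$. It is empty if $v$ is never declared a root. The charge of $\pi$ is the sum of the charges of the $T_v$. By submodularity, its gain is at most the sum of their separate gains over $\omega$. It suffices to prove the inequality for each $T_v$.

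Simulate $\pi$, making real inspections only for users placed in $T_v$. Answer all other inspections with private samples from the outcome distributions given $\omega$. Outcomes are independent, users are distinct, and each placement precedes the inspection. So the simulated run has the same law as a real one.

Whether $v$ is declared a root is decided by private randomness, before any real inspection. Conditioned on this event, the simulation is an $h$-tree at $v$, and the hypothesis applies. On the complementary event, the gain and the charge are zero. $\square$

### 4.2 The Approximation Ratio

Put $\beta_h=(h-1)(K+3)\zeta$. The invariant at level $h$ states that, for every state $\omega$, price $\theta$ and $h$-tree $\tau$ at $u$,

$$P_h(u,\theta\mid\omega)\ge\alpha_h\,\Delta(\tau\mid\omega)-(\theta+\beta_h)\,\ell(\tau\mid\omega).\tag{7}$$

**Lemma 3.** *Assume (7) at level $h$.*

*(a) From any state, $\mathrm{Sweep}_h(A,\theta)$ has profit at least $-\zeta$.*

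*(b) Starting in $\omega$, run any policy and then $\mathrm{Sweep}_h(A,\theta)$. Let $g$ be the total expected gain. For every $h$-forest $\pi$ with roots in $A$,*

$$g\ge\Delta(\pi\mid\omega)-\frac{(\theta+\beta_h+3\zeta)\,\ell(\pi\mid\omega)+\zeta}{\alpha_h}.$$

*Proof.* If all estimates in a round are accurate, any branch executed in that round has profit greater than $\zeta$. Otherwise its profit is at least $-\bar W$. Let $X$ be the number of branches executed. Summing over rounds, the profit of the sweep is at least

$$\zeta\,\mathbb EX-In\kappa(\bar W+\zeta)\ge\zeta\,\mathbb EX-\zeta/2.$$

This proves (a).

The profit is at most $W$, so $\mathbb EX\le2W/\zeta$. Hence $\Pr[X=I]\le\zeta/(2W)$. The probability that some estimate is inaccurate is also at most $\zeta/(2W)$. With probability at least $1-\zeta/W$, the sweep therefore ends in a state $\omega'$ in which $P_h(v,\theta\mid\omega')\le3\zeta$ for all $v\in A$.

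Every tree has charge at least $1$. In such a state, (7) thus gives $\alpha_h\Delta(\tau\mid\omega')\le(\theta+\beta_h+3\zeta)\ell(\tau\mid\omega')$ for all $h$-trees at users of $A$. Lemma 2 extends this to $\pi$. In all other final states, $\Delta(\pi\mid\omega')\le W$. Taking expectations and using (6) proves (b). $\square$

**Lemma 4.** *Invariant (7) holds for all $h\le L$.*

*Proof.* For $h=1$, the branch has the same gain as $\tau$ and costs no more.

Assume (7) at level $h$, and let $\tau$ be an $(h+1)$-tree at $u$. Write $\Delta=\Delta(\tau\mid\omega)$, $\ell'=\ell(\tau\mid\omega)-c_u$ and $r=1+\alpha_h/K$.

Let $g_i$ be the expected gain of $\mathrm{Branch}_{h+1}(u,\theta)$ up to the end of its sweep at price $\theta r^i$. Let $g_{K+1}\ge0$ be the expected gain from $u$ alone. Given the outcome of $u$, the rest of $\tau$ is an $h$-forest with roots in $N(u)$. Apply Lemma 3(b) and average over that outcome:

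$$g_i\ge\Delta-\frac{(\theta r^i+\beta_h+3\zeta)\ell'+\zeta}{\alpha_h}\qquad(1\le i\le K).\tag{8}$$

By Lemma 3(a), $\theta$ times the cost of sweep $i$ is at most $r^{-i}(g_i-g_{i+1})+\zeta$. Summation by parts gives

$$\begin{aligned}P_{h+1}(u,\theta\mid\omega)&\ge g_1-\sum_{i=1}^Kr^{-i}(g_i-g_{i+1})-\theta c_u-K\zeta\\&\ge\sum_{i=1}^K\mu_ig_i-\theta c_u-K\zeta,\end{aligned}$$

where $\mu_i=(r-1)r^{-i}$. These weights satisfy

$$\sum_i\mu_i=1-r^{-K}=\alpha_{h+1}\le\alpha_h,\qquad\sum_i\mu_ir^i=K(r-1)=\alpha_h.$$

Substituting (8), we obtain

$$P_{h+1}(u,\theta\mid\omega)\ge\alpha_{h+1}\Delta-\theta(\ell'+c_u)-(\beta_h+3\zeta)\ell'-(K+1)\zeta.$$

Since $c_u\ge1$, the last two terms subtract at most $\beta_{h+1}(\ell'+c_u)$. $\square$

**Theorem 2.** *In the model of Section 2.2 with fixed acceptance probabilities, for every $L$ and $0<\varepsilon<1$, NeST has ratio*

$$\frac{(1+\varepsilon)(1+\ln Q)}{q_L}$$

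*at depth $L$, and runs in time $(cW/\varepsilon)^{O(L)}$.*

*Proof.* Take $K=\lceil L^2/\eta\rceil$. We have $(1+x/K)^{-K}\le\exp(-x+x^2/(2K))$, and $1-e^{-x}$ is $1$-Lipschitz for $x\ge0$. Hence $q_L-\alpha_L\le L/(2K)$. By (2), $\alpha:=\alpha_L\ge q_L/(1+\eta)$.

Let $J$ be the first index with $\theta_J\le\alpha/(8c)$. Choose $\zeta$, inverse polynomial in $cW/\varepsilon$, so that

$$\beta_L+3\zeta+\zeta W\le\eta\theta_J,\qquad J\zeta/\theta_J\le\eta/W.$$

Put $C=OPT_L$. Then $C\le c$. Also $1\le Q\le WC$, because a policy gains nothing without sending a request.

Let $D_j$ be $Q$ minus the expected benefit after $j$ top-level sweeps. Lemma 3(b), applied to an optimal policy, yields

$$D_j\le(1+\eta)\theta_jC/\alpha.\tag{9}$$

This also holds for $j=0$, since $D_0=Q$ and $\theta_0=W$. In particular, $D_J\le1/4$.

Extend $D$ linearly to $[0,J]$. A point $x$ corresponds to running $\lfloor x\rfloor$ sweeps, and one more with probability $x-\lfloor x\rfloor$. NeST estimates $D_1,\dots,D_J$ within $0.3$ by simulation, interpolates, and chooses $x$ with estimated value $0.7$. With probability at least $2/3$ all these estimates are accurate. Then such an $x$ exists and $0.4\le D(x)\le1$, so the benefit is at least $Q-1$.

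By Lemma 3(a) and (9), whenever $D_j>0$, sweep $j+1$ costs at most

$$\frac{D_j-D_{j+1}+\zeta}{\theta_{j+1}}\le\frac{(1+\eta)^2C}{\alpha}\cdot\frac{D_j-D_{j+1}}{D_j}+\frac\zeta{\theta_J}.$$

Sum these bounds, weighting the last sweep by its probability, and use $(a-b)/a\le\ln(a/b)$. The total cost is at most

$$\frac{(1+\eta)^2C}{\alpha}\ln\frac Q{D(x)}+\eta C\le\big((1+\eta)^3+\eta\big)\frac{1+\ln Q}{q_L}\,C.$$

Finally, $(1+\eta)^3+\eta\le1+\varepsilon$. $\square$

Theorems 1 and 2 identify $1/q_L$ as the optimal coefficient of $\ln Q$ at each fixed depth.

### 4.3 Other Network and Acceptance Models

Theorem 2 also covers undirected networks with the benefit function of [1]. Replace each edge by two independent arcs, and read its state from the arc leaving the endpoint that is befriended first. The other arc points to an existing friend, so it affects neither eligibility nor user benefits. Replace the benefit of edge $e$ by $p_eB_i(e)$, earned once when an endpoint is befriended. This preserves expectations and submodularity.

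Next, suppose that rejected requests may be repeated with independent responses. A user who accepts as a stranger starts a new chain of sponsors.

**Corollary 1.** *Under any $(p,\rho_0)$-rule with $\rho_0>0$, unit costs and repeatable requests, there is an algorithm with ratio $O(L(1+\ln Q)/p)$ at depth $L$. It runs in time $(nW/\rho_0)^{O(L)}$.*

*Proof.* Build an auxiliary instance in which everyone accepts. For each user $u$, add an entry user $u^\circ$ that costs $1/\rho_0$, contributes no benefit, and points to $u$.

Given a real policy of cost $C$, simulate the responses privately. Ask $u$ when it accepts in the simulation, first asking $u^\circ$ if it accepted as a stranger. The expected number of such stranger acceptances is at most $\rho_0C$. The auxiliary policy thus has the same benefit, cost at most $2C$, and depth at most $L+1$.

Conversely, implement each auxiliary request to $u$ by repeating it until it is accepted. This takes at most $1/p$ requests in expectation if $u$ is an entry user or has a real sponsor. Otherwise it takes at most $1/(p\rho_0)$, and $u^\circ$ has been paid for. So the real cost is at most $1/p$ times the auxiliary cost. Apply Theorem 2. $\square$

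For $\rho_0=0$, omit the added users; the time is then $(nW)^{O(L)}$.

## 5 A Single Target at Unbounded Depth

With known topology, a tree can be replaced by one of logarithmic height, which is how polylogarithmic ratios are obtained [12], [14]. Hidden edges rule out any comparable reduction. A random edge turns "many users have been befriended" into "one more user is probably accessible". An entire hard instance can therefore stand in for a single costly step of another, and the gaps multiply.

In this section costs are unit. An undirected edge is revealed when either endpoint is befriended.

**Theorem 3.** *Fix $0<\varepsilon\le1/2$ and $0<p\le1$. There is a randomized reduction that takes a formula $\psi$ and an integer $d\ge1$, and runs in time $|\psi|^{O(d)}$. It outputs an undirected network with independent edges and $n\ge2^d$ users, a target $t$, and numbers $C$ and $L=2^{\Theta(d)}$. The following hold for every $(p,\rho_0)$-rule with $\rho_0\le1/n$, whether or not requests may be repeated.*

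1. *If $\psi$ is satisfiable, a policy of depth at most $L$ and cost at most $C$ befriends $t$ with probability at least $p^5/16$.*
2. *Otherwise, with probability at least $0.9$ over the reduction, every policy of any depth has cost at least $C\cdot L^{1-\varepsilon}\cdot\Pr[t\text{ is befriended}]$.*

### 5.1 The Construction

Let $H$ be a large constant and put $\sigma=p^2/2$. Take the tree of Lemma 1 with $\gamma=1/2$. Let it have $m$ nodes and least weight $w_{\min}$, and sample $Z$ tests with $\xi=4w_{\min}/(Hw^*)$.

Suppose that $\psi$ is unsatisfiable and that (4) holds. By Lemma 1 and (2), every nonempty subtree satisfies

$$\tfrac H4w^*\hat y(T)\le w(T)+w_{\min}\le2w(T).$$

Put $\Lambda=Z/w_{\min}$, choose integers $\lambda_v\in[\Lambda w(v),2\Lambda w(v)]$, and let $\lambda^*=2\Lambda w^*\ge2Z$. We then have:

- If $\psi$ is satisfiable, a subtree $T^*$ with $\lambda(T^*)\le\lambda^*$ passes all tests.
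- Otherwise, with probability at least $0.9$, every subtree satisfies

$$\lambda(T)\ge\tfrac H{16}\lambda^*\,\hat y(T).\tag{10}$$

**Directed gadgets.** Each gadget $G_i$ has a set of entries and a set of $Z_i$ exits. The *score* of a run is the fraction of the exits that it befriends. The gadget $G_0$ is a single user, who is both entry and exit. We build $G_{i+1}$ as follows.

- For each tree node $v$, take $M=\lceil4\sigma^{-2}\ln(2m)\max_{v'}\lambda_{v'}\rceil$ copies of $G_i$.
- Give each exit of each copy at $v$ its own new user, called a *gate* of $v$. The arc from the exit to its gate has probability $1/(\lambda_vZ_i)$.
- Each gate of an internal node has certain arcs to all entries of all copies at that node's children.
- Add one user per sampled test. Each gate of a leaf has certain arcs to the tests that the leaf passes.
- The entries of $G_{i+1}$ are the entries of the copies at the root. Its exits are the $Z$ test users.

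Add to $G_d$ a user $s_0$ with certain arcs to all its entries. This is the only entry user of the final network. Add the target $t$, with an arc of probability $1/Z$ from each exit.

**Removing directions.** Put $\Gamma_i=(H\lambda^*/16)^i$, and fix an integer $M'\in[\Gamma_d,2\Gamma_d]$. Replace each arc $e=(u,v)$ by $M'$ new users, called *relays*. Each relay is joined to $v$ by a certain edge and to $u$ by an edge of probability $p_e/M'$. From $u$, the bot sees at once which relays are useful. From $v$, it has to search among them.

Each level multiplies the size by $|\psi|^{O(1)}$. Thus $\Gamma_d\le n\le|\psi|^{O(d)}$.

### 5.2 Analysis of the Gap

**Lemma 5.** *Assume (10). On the directed gadget $G_i$, with only eligible users being asked and all of them accepting, every policy has cost at least $\Gamma_i\,\mathbb E[\mathrm{score}]$.*

*Proof.* The case $i=0$ is clear. Consider a policy on $G_{i+1}$ and one copy of $G_i$ at a node $v$. All arcs into the copy lead to its entries, and the arcs inside it are independent of all other arcs. So the requests inside the copy form a randomized policy on $G_i$. Their cost is at least $\Gamma_i$ times the expected score of the copy.

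The expected number of gates that this copy makes eligible is its expected score divided by $\lambda_v$. Call $v$ *reached* if one of its gates is befriended. Summing over copies, the cost spent at $v$ is at least $\Gamma_i\lambda_v\Pr[v\text{ is reached}]$.

The reached nodes form a subtree $T$, and the score on $G_{i+1}$ is at most $\hat y(T)$. By (10), the cost is at least $\Gamma_i\,\mathbb E\lambda(T)\ge\Gamma_{i+1}\,\mathbb E[\mathrm{score}]$. $\square$

**Lemma 6.** *Assume (10). In the undirected network, every policy has cost at least $\frac13\Gamma_d\Pr[t\text{ is befriended}]$.*

*Proof.* Call either of the following events a *leak*:

- a stranger's request is accepted;
- a relay of an arc $(u,v)$ is befriended while $u$ is not a friend, and its edge to $u$ turns out to be present.

In the second case the edge was hidden and independent of the past. So each request leaks with conditional probability at most $\rho_0+1/M'\le2/\Gamma_d$. The probability of a leak is therefore at most $2\,\mathrm{cost}/\Gamma_d$.

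Suppose a non-relay user $v\ne s_0$ is befriended before any leak. It then has a neighboring relay that is already a friend. This relay cannot belong to an arc leaving $v$, since that would have been a leak. So it belongs to an arc $(u,v)$. When the relay was befriended, its mutual friend must have been $u$, and its edge to $u$ was present.

We now simulate the policy on the directed network, stopping at the first leak. Responses, and edges revealed from the relay side, are generated with private coins. A real request is sent to a non-relay user exactly when it accepts in the simulation.

When $u$ is befriended, the simulator sees each real arc $e$ leaving $u$. It generates the still hidden edges from $u$ to the relays of $e$ with their correct joint law, coupled so that all are absent if $e$ is absent. This is possible because the probability that any of them is present is at most $p_e$.

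By the second paragraph, every real request goes to an eligible user. The simulation costs no more than the original policy. It makes $t$ eligible with probability at most its expected score on $G_d$, which by Lemma 5 is at most $\mathrm{cost}/\Gamma_d$. Adding the probability of a leak proves the lemma. $\square$

To *cross* an arc $e=(u,v)$ from a friend $u$, ask one relay of $e$ that is adjacent to $u$, if there is one. If it accepts, ask $v$. This takes at most two requests. Provided that the bot has not used these relay edges or asked $v$ before, it succeeds with conditional probability at least $(1-e^{-p_e})p^2\ge\sigma p_e$.

**Lemma 7.** *Suppose $\psi$ is satisfiable, and put $Y_i=2(13\lambda^*/\sigma^2)^i$. Suppose a friend has certain arcs to all entries of an unused copy of $G_i$. Then there is a policy that only crosses arcs, asks nobody twice, costs at most $Y_i$, and has expected score at least $\sigma/2$ on that copy.*

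*Proof.* For $i=0$, cross one arc.

For $G_{i+1}$, process the nodes $v\in T^*$ from the top. Work from a befriended gate of the parent, or from the given friend if $v$ is the root. Try the copies at $v$ one at a time. A *try* runs the policy for $G_i$, and then crosses from befriended exits to their gates until one gate is befriended.

Each befriended exit has already used a request, so a try costs at most $3Y_i$. Conditioned on the past, it succeeds with probability at least

$$\mathbb E\big[1-e^{-\sigma\cdot\mathrm{score}/\lambda_v}\big]\ge\frac{\sigma\,\mathbb E[\mathrm{score}]}{2\lambda_v}\ge\frac{\sigma^2}{4\lambda_v}.$$

The cost at $v$ is therefore at most $12\lambda_vY_i/\sigma^2$. By the choice of $M$, all nodes of $T^*$ succeed with probability at least $1/2$.

In that event, cross once to each test user from a befriended gate of a leaf that passes the test. Each crossing succeeds with probability at least $\sigma$, so the expected score is at least $\sigma/2$. The total cost is at most $12\lambda^*Y_i/\sigma^2+2Z\le Y_{i+1}$. $\square$

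*Proof of Theorem 3.* Put $C=3Y_d$ and $L=(15H)^d$.

If $\psi$ is satisfiable, ask $s_0$ and run the policy of Lemma 7. From each befriended exit in turn, ask an adjacent relay toward $t$, if there is one, until a relay accepts. Then ask $t$. Each exit yields an accepting relay with probability at least $p/(2Z)$. Hence $t$ is befriended with probability at least

$$p^2\,\mathbb E\big[1-e^{-p\cdot\mathrm{score}/2}\big]\ge p^3\sigma/8=p^5/16.$$

The cost is at most $2Y_d+2\le C$.

Let $L_i$ be the largest number of users on a directed path in $G_i$. Then $L_0=1$ and $L_{i+1}\le H(L_i+1)+1$, so $L_i\le(3H)^i$. Including the relays, $s_0$ and $t$, the depth is at most $2L_d+3\le L$.

If $\psi$ is unsatisfiable, apply Lemma 6. For a sufficiently large constant $H$,

$$\frac{\Gamma_d}{3C}=\frac1{18}\Big(\frac{H\sigma^2}{208}\Big)^d\ge(15H)^{(1-\varepsilon)d}=L^{1-\varepsilon}.\quad\square$$

### 5.3 Consequences

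**Corollary 2.** *Fix $p>0$ and any efficiently computable family of $(p,\rho_0)$-rules with $\rho_0\le1/n$. Consider Min-Friending on undirected networks with one target and $Q=2$, where $L$ is part of the input.*

*(a) Unless $NP$ has randomized quasi-polynomial algorithms, for every $\varepsilon>0$ no quasi-polynomial algorithm has ratio $\max\{L^{1-\varepsilon},\,2^{\log^{1-\varepsilon}n}\}$ at depth $L$.*

*(b) Suppose that, for some $\gamma>0$, 3SAT has no randomized algorithm with running time $2^{O(|\psi|^\gamma)}$. Then no quasi-polynomial algorithm has ratio $n^{o(1/\log\log n)}$.*

*Proof.* Set $B_f(t)=32/p^5$ and all other benefits to zero. If $\psi$ is satisfiable, an algorithm with ratio $\varrho$ returns a policy of cost at most $\varrho C$ that befriends $t$ with probability at least $p^5/32$. Simulating this policy decides $\psi$ whenever $\varrho$ is a sufficiently small constant fraction of the gap in Theorem 3. The gap is $2^{\Omega(d)}$, while $d\le\log_2n=O(d\log|\psi|)$.

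For (a), use Theorem 3 with $\varepsilon/2$, and take $d=\lceil\log^A|\psi|\rceil$ for a large constant $A$. Then $\log^{1-\varepsilon}n=o(d)$, and the whole procedure is quasi-polynomial in $|\psi|$.

For (b), suppose the algorithm takes time $2^{\log^An}$, and take $d=\lceil|\psi|^{\gamma/(2A)}\rceil$. The procedure takes time $2^{o(|\psi|^\gamma)}$. Since $\log\log n=\Omega(\log|\psi|)$, the ratio $n^{o(1/\log\log n)}$ is $2^{o(d)}$. $\square$

Both parts also apply to approximating the unrestricted optimum, which is at most $OPT_L$. For the logarithmic rule with fixed $\rho_1>0$ and $\rho_0=1/n$, we have $\delta\le n$. So, under the assumption in (a), the factor $\delta$ of [1] cannot be replaced by any polylogarithmic function of $\delta$.

## 6 Conclusion

When a socialbot must proceed through mutual friends, the depth of the attack takes the place of curvature. With fixed acceptance probabilities and any fixed depth $L$, the optimal coefficient of $\ln Q$ is exactly $1/q_L$, assuming $NP\not\subseteq BPP$. At such depths, hidden edges do not change the threshold. At unbounded depth they change the problem completely: reaching one target goes from a shortest path computation to a problem with almost-polynomial hardness.

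These results have three limits. The running time of NeST is exponential in $L$, and we have no upper bound matching Corollary 2(b) for unrestricted attacks. When acceptance keeps increasing with the number of mutual friends, our algorithm requires repeatable requests. Theorem 3 concerns networks in which strangers are rarely accepted, and does not apply to the value $\rho_0\approx0.18$ fitted in [1].
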